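# The exact cost of nonlinear pre-processing in minimal quantum circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum circuits with fixed encoding gates are universal on one qubit, and on logarithmically many qubits when all coordinates are uploaded at once. The known proof replaces linear pre-processing of the arguments by repeated uploads. We ask what nonlinear pre-processing costs, and determine the answer to leading order. For every smooth function $g$ of $m$ variables, implementing $e^{iwg(\mathbf x)\sigma_z}$ takes (i) $w\sum_k\max|\partial_kg|+o(w)$ uploads on a single qubit, and (ii) $w\max\|\nabla g\|_1+o(w)$ uploads with the dense encoding. No number of ancillary qubits improves either constant. As an application, we find the optimal number of uploads for classification at small margin. It is asymptotically the same for every smooth closed decision boundary, and the dense encoding divides it by exactly $\sqrt m$.

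## Introduction

A re-uploading circuit represents a function by alternating encoding gates, which depend on the arguments $\mathbf x\in\mathbb R^m$, with tunable gates, which do not [2]. The first multivariate universality theorem for one qubit allowed $\mathbf x$ to be pre-processed classically before each upload [3]. Pérez-Salinas, Yaghubi Rad, Barthe and Dunjko [1] showed that this is unnecessary. They proved universality for two minimal models with fixed encodings: a single qubit that receives one coordinate at a time, and a $2m$-level system that receives all coordinates in one gate. Their main step builds the gate $e^{iwx\sigma_z}$ from fixed uploads. The cost of this linear step has since been settled [4, 5].

Nonlinear features, such as a product of coordinates or the distance to a surface, lead instead to gates $e^{iwg(\mathbf x)\sigma_z}$. The frequency of such a gate varies over the domain. A circuit that wastes no uploads must therefore behave differently in different regions, although a single qubit has no room to record the region in which $\mathbf x$ lies. One might expect a penalty in depth for this lack of memory.

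In this work we show that there is no penalty at leading order. Both minimal models attain the lower bound that holds for circuits of any width; see Table I. The two optimal constants coincide for linear $g$, and they can differ by a factor approaching $m$ for nonlinear $g$.

| Reference | Target | # qubits | # uploads |
|---|---|---|---|
| [1] | $e^{iwx\sigma_z}$ | 1 | $\tilde O(w+\varepsilon^{-2})$ |
| [4] | $e^{iwx\sigma_z}$ | 1 | $O(w+\log^s(1/\varepsilon))$, any $s>1$ |
| [5] | $e^{iwx\sigma_z}$ | 1 | $w+O(\log(1/\varepsilon))$ |
| [6] | Polynomial of degree $n$ in each variable, rescaled | $O(m\log n)$ | $mn$ |
| Theorem 1 | $e^{iwg(\mathbf x)\sigma_z}$, $g$ smooth | 1 | $w\sum_k\max\lvert\partial_kg\rvert+o(w)$ |
| Theorem 2 | The same, dense encoding | $O(\log m)$ | $w\max\lVert\nabla g\rVert_1+o(w)$ |

*Table I. Uploads needed for error $\varepsilon$, in units where the fixed gate is $e^{ix\sigma_z}$. The last two rows are optimal for every fixed $0<\varepsilon<1$.*

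## Background on depth

We write $Z(t)=e^{it\sigma_z}$ and absorb the frequency of the fixed gate into the arguments, so that
$$\mathbf x\in X=[0,\omega]^m,\qquad 0<\omega<\pi .$$
The dense gate of [1] and the coordinate gates of [4, 5] correspond to $\omega=\pi/2$. We exclude $\omega=\pi$, where the uploads on opposite faces of $X$ differ only by a sign. Smooth means $C^\infty$ on a neighbourhood of $X$. Distances between gates are measured in the operator norm.

The number of uploads limits the frequencies that a circuit can produce [7]. With $L_k$ uploads of $x_k$, every amplitude has frequency at most $L_k$ in that variable. Near a point $\mathbf x$, the function $e^{iwg}$ oscillates with frequency $w\nabla g(\mathbf x)$. This suggests the necessary condition $L_k\gtrsim w\max|\partial_kg|$.

For $m=1$, quantum signal processing (QSP) realizes every trigonometric polynomial bounded by one [8, 9], so the problem reduces to polynomial approximation. This route is closed for $m\ge2$. A polynomial of degree $w$ has about $w^m$ coefficients, whereas a minimal circuit with $O(w)$ uploads has $O(w)$ parameters. Almost no polynomial of the required degree is realizable.

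## Depth of parameterized quantum circuits

We next review what is known in several variables. Multivariable QSP studies restricted families of polynomials and their compositions [10, 11]. A general $g$ can be handled by implementing its Fourier modes one after another, each by the method of Low and Chuang [12]. This takes $O(w)$ uploads, but the constant is a weighted sum of Fourier coefficients, which is not bounded in terms of $\max\|\nabla g\|$.

Sharper results use more memory. Jing, Wang, Yu and Zhang [6] implement any multivariate polynomial with as many queries as its degree. Their register grows with the degree, and the polynomial must in general be rescaled. Low [13] obtains explicit leading constants for simulating sums of block-encoded Hamiltonians, using a clock register that grows with the evolution time.

The closest idea comes from quantum sensing. A nonlinear function of several parameters can be estimated optimally by first measuring the parameters coarsely and then running the best protocol for the linearized function [14, 15]. We also linearize locally, but we do so without measuring or storing the coarse estimate.

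## Results

We start with the single-qubit model of [1], allowing the coordinates to be uploaded in any order.

**Definition 1 (Single-qubit circuits).** A single-qubit circuit is a product of constant gates in $SU(2)$ and uploads $Z(x_k)$. We denote by $L_k$ the number of uploads of $x_k$. An *unrestricted* circuit may also use any number of ancillas, arbitrary constant unitaries and controlled uploads.

**Theorem 1.** *Let $g:X\to\mathbb R$ be smooth, and let $\lambda_k=\max_X|\partial_kg|$.*

*(a) For every $\eta>0$ there is a constant $C$ with the following property. For all $w\ge0$ and $0<\varepsilon<1$, some single-qubit circuit is within $\varepsilon$ of $Z(wg(\mathbf x))$ throughout $X$ and satisfies*
$$L_k\le(\lambda_k+\eta)\,w+C\Big(\frac{1+w}{\varepsilon}\Big)^{\eta}\qquad(k=1,\dots,m).\tag{1}$$
*If $g$ is real-analytic near $X$, the last term can be replaced by a polynomial in $\log((1+w)/\varepsilon)$.*

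*(b) Fix $\varepsilon<1$. If unrestricted circuits $U_w$ satisfy $|\langle0|U_w(\mathbf x)|0\rangle-e^{iwg(\mathbf x)}|\le\varepsilon$ on $X$, then $\liminf_{w\to\infty}L_k/w\ge\lambda_k$ for every $k$.*

One qubit is therefore optimal for all coordinates simultaneously, even when $\varepsilon$ decreases as a power of $w$.

We outline the proof, which is given in Appendix B. On a small box, $g$ is affine up to a remainder that is cheap to implement. The circuits for different boxes can be chosen to agree except in a few constant gates. We would like to let those gates vary slowly with $\mathbf x$, but a circuit halfway between two correct settings gives an uncontrolled result.

To avoid this, we split the target into $K-1$ equal factors and provide $K$ subcircuits, each a commutator. As in Barrington's theorem [16], a commutator can be switched off, and it then equals the identity whatever its contents. The idle subcircuit can thus be reprogrammed safely. The main new step is an exact identity that passes the idle role to a neighbouring subcircuit without changing the product. All subcircuits can then be reprogrammed in turn, at the price of a factor $K/(K-1)$ in depth.

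The theorem extends to Hamiltonians whose eigenvectors depend on $\mathbf x$. Only the energy affects the leading cost.

**Corollary 1.** *Let $H(\mathbf x)$ be a smooth Hermitian $2\times2$ matrix with eigenvalues $\pm E(\mathbf x)$, where $E>0$ on $X$. For fixed $0<\varepsilon<1$, the least number of uploads in a single-qubit circuit within $\varepsilon$ of $e^{iwH(\mathbf x)}$ on $X$ is $w\sum_k\max_X|\partial_kE|+o(w)$.*

The proof is in Appendix C. Our second result concerns the dense model of [1].

**Definition 2 (Dense circuits).** A dense circuit is a product of constant gates in $SU(2m)$ and $L$ uploads
$$V(\mathbf x)=\sum_{k=1}^m|k\rangle\langle k|\otimes Z(x_k).$$
Unrestricted dense circuits are defined as in Definition 1.

**Theorem 2.** *Theorem 1 holds for dense circuits, with target $Z(wg)\oplus I_{2m-2}$, with $L$ in place of $L_k$, and with*
$$\lambda=\max_{\mathbf x\in X}\sum_{k=1}^m|\partial_kg(\mathbf x)|$$
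*in place of $\lambda_k$.*

The dense encoding thus exchanges the sum and the maximum, because one upload can serve different coordinates in different regions. We always have $\lambda\le\sum_k\lambda_k\le m\lambda$. The first inequality is an equality for linear $g$. For $g=\beta^{-1}\log\sum_ke^{\beta x_k}$ we have $\lambda=1$, while $\sum_k\lambda_k\to m$ as $\beta\to\infty$.

We finally turn to classification, the task for which re-uploading was introduced [2].

**Definition 3 (Classification with margin).** Let $\Omega$ be a nonempty open set with smooth boundary, whose closure lies in the interior of $X$. Let $d(\mathbf x)$ be the signed Euclidean distance to $\partial\Omega$, positive inside. A circuit classifies $\Omega$ with margin $\gamma$ and error $\varepsilon$ if one fixed measurement of $U(\mathbf x)|0\rangle$ accepts with probability at least $1-\varepsilon$ when $d\ge\gamma$, and at most $\varepsilon$ when $d\le-\gamma$.

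For $0<\varepsilon<1/2$, let $\tau(\varepsilon)$ be the infimum of the exponential types of entire functions $p$ satisfying
$$0\le p\le1\ \text{ on }\mathbb R,\qquad p\le\varepsilon\ \text{ on }(-\infty,-1],\qquad p\ge1-\varepsilon\ \text{ on }[1,\infty).\tag{2}$$
This is a version of the classical problem of approximating the sign function [17]. Integrating a Fejér kernel shows that $\tau(\varepsilon)$ is finite, and Bernstein's inequality shows that it is positive.

**Theorem 3.** *Fix $\Omega$ and $0<\varepsilon<1/2$, and let $\gamma\to0$. Then $\Omega$ can be classified with margin $\gamma$ and error $\varepsilon+o(1)$ by single-qubit circuits, and by dense circuits, with respectively*
$$(1+o(1))\,\frac{m\,\tau(\varepsilon)}{2\gamma}\qquad\text{and}\qquad(1+o(1))\,\frac{\sqrt m\,\tau(\varepsilon)}{2\gamma}$$
*uploads in total. Both constants are optimal, even among unrestricted circuits with the same encoding.*

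The proof is in Appendix D. The area, curvature and topology of the boundary enter only the lower-order terms. At small margin, every smooth region costs as much as a ball.

## Conclusions

We have determined the leading cost of smooth pre-processing in both minimal models with fixed encodings. Frequency counting is the only obstruction, and additional memory does not help. The choice of encoding does matter: the dense gate saves a factor between $1$ and $m$ for phases, and exactly $\sqrt m$ for classification.

These results are asymptotic. The constant in Eq. (1) grows quickly with $m$ and $1/\eta$, and we make no claim about finding the circuits by training. It remains open whether Corollary 1 holds across level crossings, where smooth eigenvectors need not exist. The true size of the second-order term is also unknown.

# Appendix

## A. Relevant theorems and basic circuits

The degree of a $\pi$-periodic trigonometric polynomial is counted in the variable $e^{2it}$.

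**Theorem 4 (QSP [8, 9]).** *Let $a,b$ be complex polynomials of degree at most $n$, with $|a|^2+|b|^2=1$ on the unit circle. There are $A_0,\dots,A_n\in SU(2)$ such that $W(t)=A_nZ(t)A_{n-1}\cdots Z(t)A_0$ satisfies*
$$W(t)|0\rangle=e^{-int}\big(a(e^{2it})|0\rangle+b(e^{2it})|1\rangle\big).$$

We also use the following classical facts.

- **Fejér–Riesz.** A nonnegative trigonometric polynomial of degree $n$ equals $|a(e^{2it})|^2$ for a polynomial $a$ of degree at most $n$. If it is strictly positive, $a$ can be chosen without zeros in the closed unit disc.
- **Exponential type [18].** If $p$ has type at most $\sigma$ and is bounded on $\mathbb R$, then $|p(z)|\le e^{\sigma|\operatorname{Im}z|}\sup_{\mathbb R}|p|$. If $p$ is also integrable, its Fourier transform vanishes outside $[-\sigma,\sigma]$.
- **Bounded differences [19].** Suppose that a real function of $R$ independent variables changes by at most $c$ when one variable is changed. It deviates from its mean by more than $\delta$ with probability at most $2e^{-2\delta^2/(Rc^2)}$.

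**Lemma 1.** *Let $0<\delta<1/2$. The gate $Z(\phi(t))$ is within $\delta$, for all real $t$, of a circuit with an even number $n$ of uploads $Z(t)$, in each of these cases:*

1. *$\phi(t)=a\cos(2t+c)$, with $n=O(|a|+\log(1/\delta))$.*
2. *$\phi=a\beta$, where $\beta$ is a fixed smooth $\pi$-periodic function and $a$ lies in a bounded set. Here $n$ is independent of $a$, and $n=O(\delta^{-\alpha})$ for every $\alpha>0$.*
3. *$\phi$ is $\pi$-periodic and $\ell$-Lipschitz, with $n=O(1+\ell/\delta^2)$.*

*Proof.* Suppose that a trigonometric polynomial is within $\delta^2/4$ of $e^{i\phi}$. Dividing it by $1+\delta^2/4$ gives $P$ with $|P|\le1$ and $|P-e^{i\phi}|\le\delta^2/2$. By Fejér–Riesz and Theorem 4, $P=\langle0|U|0\rangle$ for a circuit with any prescribed even number $n\ge2\deg P$ of uploads. Since $U\in SU(2)$,
$$\|U-Z(\phi)\|^2=2-2\operatorname{Re}(e^{-i\phi}P)\le\delta^2 .$$

It remains to bound the degree. In case 1, which is the estimate behind [12], shifting the contour bounds the $j$th Fourier coefficient of $e^{i\phi}$ by $e^{|a|\sinh1-|j|}$. In case 2, the coefficients decay faster than any power, uniformly in $a$. Case 3 is Jackson's theorem. ∎

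Put $Y=i\sigma_y$. Conjugation by $Y$ inverts $Z(t)$, and conjugation by $I\otimes Y$ inverts $V$. In both models, the inverse of a circuit is therefore a circuit with the same upload counts.

**Lemma 2.** *If a single-qubit circuit $U$ has all $L_k$ even, then $U\oplus I$ is a dense circuit with $\sum_kL_k$ uploads. Moreover, for every positive integer $M$, each of the gates $Z(\pm2Mx_k)\oplus I$ and $I$ is a product of two constant conjugates of $V^M$.*

*Proof.* We use the cancellation from [1]. Exchanging blocks $1$ and $k$ conjugates $V$ to $Z(x_k)\oplus\Delta_k$, where $\Delta_k$ is diagonal. Conjugating the remaining blocks by $Y$ gives $Z(x_k)\oplus\Delta_k^{-1}$. Use these two gates alternately for the uploads of $x_k$, and replace each constant $A$ by $A\oplus I$. The matrices $\Delta_k^{\pm1}$ commute and cancel. The same conjugations, together with inversion, prove the second claim. ∎

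## B. Proof of Theorems 1 and 2

**Lower bounds.** Fix an interior point $\mathbf x_0$. For coordinate uploads, put $\mathbf v=\mathbf e_k$ and $L=L_k$. For dense uploads, choose $\mathbf v\in\{\pm1\}^m$ with $\mathbf v\cdot\nabla g(\mathbf x_0)=\|\nabla g(\mathbf x_0)\|_1$. In both cases, the amplitude along a line $\mathbf x_0+s\mathbf v$ is a finite sum of exponentials in $s$ with frequencies in $[-L,L]$.

Let $b=\mathbf v\cdot\nabla g(\mathbf x_0)$, and suppose that $L/w\le a<|b|$ along a sequence $w\to\infty$. The circuit is defined for all real arguments, so we may set
$$f_w(s)=e^{-iwg(\mathbf x_0)-ibs}\,\langle0|U_w(\mathbf x_0+s\mathbf v/w)|0\rangle,\qquad s\in\mathbb R .$$
Then $|f_w|\le1$, and all frequencies of $f_w$ have modulus at least $|b|-a$. Let $\Phi\ge0$ be a Fejér kernel on $\mathbb R$ with integral one and Fourier support inside $(a-|b|,|b|-a)$. It follows that $\int f_w\Phi=0$.

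On the other hand, Taylor's theorem gives $\liminf_w\operatorname{Re}f_w(s)\ge1-\varepsilon$ for each fixed $s$. Fatou's lemma yields $0\ge1-\varepsilon$, a contradiction. Hence $\liminf L/w\ge|b|$, and taking the supremum over $\mathbf x_0$ proves both lower bounds.

**Conventions for the upper bounds.** We treat the two models together. Let $G$ be $SU(2)$ or $SU(2m)$, and identify a single-qubit gate $A$ with $A\oplus I$ in the second case. The *cost* of a circuit is the vector $(L_k)$ or the number $L$. In the first case, $\lambda$ stands for $(\lambda_k)$ and inequalities hold componentwise.

Let $N\ge2$ be a parameter, with $0\le w\le N$. A quantity is *small* if it is $O(N^\alpha)$ for every $\alpha>0$, uniformly in $w$. Unless stated otherwise, constants may depend on $g$, $X$ and two integers $J,K$ that will be fixed at the end. Sums and products of a bounded number of small quantities are small.

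A *template* is a circuit in which a small number of constant gates, called *slots*, are left free. A *setting* fills the slots with elements of $G$. A template *covers* a family of boxes for a target gate if, for each box, some setting is within $O(1/N)$ of the target on that box. The implied constant must be the same for all boxes.

For $0\le k\le m$, let $\mathcal B_k$ consist of the boxes in $X$ whose first $k$ sides are $[0,\omega]$ and whose other sides have length at most $1/J$. In particular, $\mathcal B_m=\{X\}$.

**Lemma 3 (One template for all small boxes).** *For large $J$, there is a template covering $\mathcal B_0$ for $Z(wg)$ whose cost is at most $(\lambda+C_0/J)w$ plus a small quantity. The constant $C_0$ is independent of $J$.*

*Proof.* Let $\mathbf p$ be a point of the box. Put $M=\lfloor w/J\rfloor$, and obtain $n_k$ by rounding $J\partial_kg(\mathbf p)$ towards zero to an even integer. Write
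$$wg(\mathbf x)=c+M\,\mathbf n\cdot\mathbf x+r(\mathbf x),\qquad r(\mathbf p)=0 .$$
The three terms give commuting gates, which we implement separately. The constant $c$ takes one slot.

*The linear term.* In the single-qubit model, provide $\lfloor J\lambda_k/2\rfloor$ pairs of blocks $Z(Mx_k)$ for each $k$, with a slot on either side of each block. A pair can be set to $Z(\pm2Mx_k)$ or to $I$. There are enough pairs, since $|n_k|\le J\lambda_k$.

In the dense model, provide $\lfloor J\lambda/2\rfloor$ pairs of blocks $V^M$. By Lemma 2, each pair can serve any coordinate or be set to $I$. There are enough pairs, since $\|\mathbf n\|_1\le J\lambda$. In both models the cost is at most $\lambda w$.

*The remainder.* We have $|\partial_kr(\mathbf p)|\le2w/J+J\lambda_k$, and the derivatives of $r$ of order at least two are those of $wg$. Set $\mathbf y=2J(\mathbf x-\mathbf p)$, so that the box lies in $\|\mathbf y\|_\infty\le2$. Fix a smooth cutoff $\chi$ equal to one on $[-2,2]^m$ and supported in $(-\pi,\pi)^m$.

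By Taylor's theorem, each $\mathbf y$-derivative of $\chi(\mathbf y)\,r(\mathbf p+\mathbf y/(2J))$ is $O(w/J^2+1)$, uniformly in $J$, $w$ and $\mathbf p$. Expanding this function in a Fourier series on $[-\pi,\pi]^m$ gives, on the box,
$$r(\mathbf x)=\sum_{\boldsymbol\nu\in\mathbb Z^m}\big[a_{\boldsymbol\nu}\cos(2J\boldsymbol\nu\cdot\mathbf x)+a'_{\boldsymbol\nu}\sin(2J\boldsymbol\nu\cdot\mathbf x)\big],$$
$$|a_{\boldsymbol\nu}|,\,|a'_{\boldsymbol\nu}|\le B_{\boldsymbol\nu}:=(w/J^2+1)\,b_{\boldsymbol\nu}.$$
Here $b_{\boldsymbol\nu}$ decays faster than any power and is independent of $J$, $w$ and $\mathbf p$.

Every number in $[-B,B]$ can be written as $\sum_{j\ge1}\pm2^{-j}B$. Expand each coefficient in this way, with $B=B_{\boldsymbol\nu}$. Keep the terms with $j\le\lceil2\log_2N\rceil$ and $\|\boldsymbol\nu\|_1\le n_*$. A small $n_*$ suffices to make the total error $O(1/N)$.

We are left with a small number of gates
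$$Z\big(\pm2^{-j}B_{\boldsymbol\nu}\cos(2J\boldsymbol\nu\cdot\mathbf x)\big)$$
and their sine counterparts. Only the signs depend on $\mathbf p$. Implement each gate with the positive sign to error $N^{-2}$, using case 1 of Lemma 1 with $t=J\boldsymbol\nu\cdot\mathbf x$. Two slots around it select the sign, through conjugation by $I$ or $Y$.

One use of $Z(t)$ takes $J\|\boldsymbol\nu\|_1$ uploads. The number of uses is even, so Lemma 2 transfers these circuits to the dense model. Their total number of uploads is
$$\sum_{\|\boldsymbol\nu\|_1\le n_*}J\|\boldsymbol\nu\|_1\,O(B_{\boldsymbol\nu}+\log^2N),$$
with an absolute implied constant. Since $\sum\|\boldsymbol\nu\|_1b_{\boldsymbol\nu}<\infty$, this is at most $C_0w/J$ plus a small quantity. ∎

The next lemma joins the boxes along one coordinate.

**Lemma 4 (Gluing).** *Let $1\le k\le m$, $K\ge2$ and $D(\mathbf x)=Z(ug(\mathbf x))$. If a template $T$ of cost $c$ covers $\mathcal B_{k-1}$ for $D$, then some template of cost $2Kc$ plus a small quantity covers $\mathcal B_k$ for $D^{2K-2}$.*

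*Proof.* Fix a box in $\mathcal B_k$. We first allow the slots to depend on $x_k$, and remove this dependence at the end. Consider
$$W=Q_1Q_2\cdots Q_K,\qquad Q_j=T_j\,F_j\,T_j^{-1}E_j,\tag{3}$$
where $T_j$ is a copy of $T$ with its own setting, and $F_j,E_j$ are new slots.

Call $Q_j$ *idle* if $(F_j,E_j)=(I,I)$. Then $Q_j=I$ for every setting of $T_j$. Call it *active* if $(F_j,E_j)=(Y,Y^{-1})$. If in addition $T_j=D$, then $Q_j=DYD^{-1}Y^{-1}=D^2$.

*Passing the idle role.* Suppose that $T_j=T_{j+1}=D$, and let $Y_s=e^{i\pi s\sigma_y/2}$. Move $(F_j,E_j,F_{j+1},E_{j+1})$ along two paths in succession, each with $s$ running from $0$ to $1$:
$$(Y_s,\ I,\ Y_s^{-1}Y,\ Y^{-1}),\qquad\text{then}\qquad(Y,\ Y_s^{-1},\ I,\ Y_sY^{-1}).\tag{4}$$
Along these paths, $Q_jQ_{j+1}$ equals respectively
$$DY_s\,(D^{-1}D)\,Y_s^{-1}YD^{-1}Y^{-1}=D^2,\qquad DYD^{-1}Y_s^{-1}\,(DD^{-1})\,Y_sY^{-1}=D^2 .$$
The motion starts with $Q_j$ idle and $Q_{j+1}$ active, and ends with the roles exchanged. It can also be run backwards.

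*The schedule.* Divide $[0,\omega]$ into consecutive intervals $I_1,\dots,I_n$ of length at most $1/(2J)$, and put $I_0=I_{n+1}=\emptyset$. For $0\le i\le n$, the hypothesis provides a setting $\mathsf s_i$ of $T$ that is accurate on the part of the box where $x_k\in I_i\cup I_{i+1}$. Both $\mathsf s_{i-1}$ and $\mathsf s_i$ are therefore accurate over $I_i$.

At $x_k=0$, all copies have the setting $\mathsf s_0$, the factor $Q_1$ is idle, and the others are active. Split each $I_i$ into $3K-2$ equal subintervals, and perform one move on each. As $x_k$ crosses $I_i$, the idle role travels from $Q_1$ to $Q_K$ if $i$ is odd, and back if $i$ is even. By Eq. (4), this takes $2K-2$ moves. While $Q_j$ is idle, one further move takes the setting of $T_j$ from $\mathsf s_{i-1}$ to $\mathsf s_i$. During that move the slots of $T_j^{-1}$ hold the corresponding inverses.

At each point of the box, every $T_j$ either is within $O(1/N)$ of $D$ or belongs to an idle factor. Replacing all $T_j$ by $D$ thus changes $W$ by $O(1/N)$. After this replacement, $W$ equals $D^{2K-2}$ exactly.

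*Implementing the moves.* Every element of $G$ is $e^\xi$ with $\xi$ traceless, anti-Hermitian and of norm at most $2\pi$. Each move can therefore take each slot along a curve $Ae^{s\xi}$, $0\le s\le1$, with $\xi$ bounded. The inverse curves and the paths in Eq. (4) have this form too.

On the $l$th subinterval, take $s=\beta_l(x_k)$, where $\beta_l$ is a smooth step equal to $0$ before that subinterval and to $1$ after it. As a function of $x_k$, each slot is then an ordered product
$$A\prod_le^{\beta_l(x_k)\xi_l}$$
with a bounded number of factors. The functions $\beta_l$ do not depend on the box or on $N$. They extend to smooth $\pi$-periodic functions because $\omega<\pi$.

Diagonalizing $\xi_l$ writes each factor as a product of a fixed number of constant conjugates of gates $Z(a\beta_l(x_k))$, with $a$ bounded. Implement these to error $N^{-2}$ by case 2 of Lemma 1, using Lemma 2 in the dense model. Declare all constant gates in these implementations to be slots.

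The resulting sequence of uploads does not depend on the box, so we have a single template. Each old slot has been replaced by a small number of uploads and new slots. Since the number of old slots is small, the added cost is small and the added error is $O(1/N)$. ∎

**Upper bounds.** Apply Lemma 3 with weight $u=w/(2K-2)^m$, and then Lemma 4 for $k=1,\dots,m$. We obtain a circuit within $O(1/N)$ of $Z(wg)$ on all of $X$. Its cost is at most
$$\Big(\frac K{K-1}\Big)^m\Big(\lambda+\frac{C_0}J\Big)w$$
plus a small quantity. Choose $J$ and $K$ so that the coefficient of $w$ is at most $\lambda+\eta$. Taking $N$ to be a large constant multiple of $(1+w)/\varepsilon$ gives Eq. (1) and its dense counterpart.

If $g$ is real-analytic, choose $\chi$ and the $\beta_l$ in the Gevrey class of order two. The Fourier coefficients in Lemma 3 and in case 2 of Lemma 1 then decay exponentially in the square root of the frequency. Every small quantity above becomes polynomial in $\log N$. ∎

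## C. Proof of Corollary 1

The eigenspaces of $H$ form smooth line bundles over a cube, so they are trivial. Hence $e^{iwH}=FZ(wE)F^{-1}$ for a smooth map $F:X\to SU(2)$.

Write $F$ as $F(\mathbf 0)$ times the ordered product of the maps $F((j-1)\mathbf x/n)^{-1}F(j\mathbf x/n)$, for $j=1,\dots,n$. For large $n$ each factor is near the identity, and so is a product of three rotations about the coordinate axes with smooth angles. By Theorem 1(a), $F$ and $F^{-1}$ can be approximated to any fixed accuracy at a cost independent of $w$.

The upper bound now follows from Theorem 1(a) with $g=E$. For the lower bound, conjugate the given circuit by an approximation of $F^{-1}$ that keeps the total error below one, and apply Theorem 1(b). ∎

## D. Proof of Theorem 3

**Lower bounds.** Take $\mathbf v=\mathbf e_k$ and $L=L_k$ for coordinate uploads, and $\mathbf v=(1,\dots,1)$ for dense uploads. Let $\mathbf x_0$ minimize $\mathbf v\cdot\mathbf x$ over $\overline\Omega$, so that $\nabla d(\mathbf x_0)=\mathbf v/\|\mathbf v\|_2$. Let $p_\gamma(s)$ be the acceptance probability at $\mathbf x_0+\gamma s\mathbf v/\|\mathbf v\|_2$. For fixed $s$, the signed distance of this point is $\gamma s+O(\gamma^2)$.

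The function $p_\gamma$ takes values in $[0,1]$ on $\mathbb R$ and has type at most $2L\gamma/\|\mathbf v\|_2$. Suppose that this number is at most $\sigma$ along a sequence $\gamma\to0$. By the growth bound in Appendix A and Montel's theorem, a subsequence converges locally uniformly to an entire function of type at most $\sigma$. The limit satisfies Eq. (2), so $\sigma\ge\tau(\varepsilon)$. Thus
$$\liminf_{\gamma\to0}2L\gamma\ge\|\mathbf v\|_2\,\tau(\varepsilon).$$
This is the dense bound, and summing over $k$ gives the other one.

**Upper bounds.** We will substitute a smoothed distance function into an optimal univariate classifier. Theorems 1 and 2 are efficient only for large weights, so the uploads of that classifier must come in long strings. A *run* is a string of consecutive uploads, that is, a gate $Z(wt)$ with $w\in\mathbb N$.

The next lemma combines the identity behind the nonlinear Plancherel formula [20] with randomized product formulas [21, 22].

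**Lemma 5.** *Let $W$ be as in Theorem 4, with $n\ge1$ and $|a(0)|=e^{-\mu}>0$. For $0<\eta<1$, some circuit with $n$ uploads, grouped in $O(1+\eta^{-2}n\mu\log(2n/\eta))$ runs, is within $\eta$ of $W(t)$ for all real $t$.*

*Proof.* Write $|\langle1|A_j|1\rangle|=\cos\theta_j$, with $0\le\theta_j\le\pi/2$. The coefficient of $e^{-int}$ in $\langle0|W|0\rangle$ gives
$$e^{-\mu}\le\prod_{j=1}^{n-1}\cos\theta_j\le\exp\Big(-\frac12\sum_{j=1}^{n-1}\theta_j^2\Big).$$
Hence $\Lambda=\sum_{j=1}^{n-1}\theta_j$ satisfies $\Lambda^2\le2n\mu$.

Each $A_j$ is a diagonal gate times $e^{i\theta_jS_j}$, with $S_j$ Hermitian of norm one. Moving the diagonal gates to one end only conjugates the $S_j$. Therefore
$$W(t)=A\,Z(nt)\,e^{i\theta_{n-1}S_{n-1}(t)}\cdots e^{i\theta_1S_1(t)}A',\qquad S_j(t)=Z(-jt)S_jZ(jt).$$
If $\Lambda=0$ we are done. Otherwise, cut the product into $R$ consecutive portions of total angle $\Lambda/R$, splitting factors where needed. Independently replace each portion by one gate $e^{i(\Lambda/R)S_j(t)}$, choosing $j$ with probability proportional to its angle in that portion. The sampled indices are ordered, so the result is a circuit with $n$ uploads in at most $R+1$ runs.

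A portion and the mean of its replacement agree to first order, and so differ by at most $(\Lambda/R)^2$. By independence, the mean of the new circuit is within $\Lambda^2/R$ of $W(t)$.

Changing one sample changes the circuit by at most $2\Lambda/R$. For fixed $t$, the bounded differences inequality, applied to the real and imaginary parts of the entries, bounds the probability of a deviation larger than $\eta/3$ by $16e^{-c\eta^2R/\Lambda^2}$. Here $c>0$ is absolute.

Both circuits are $2\pi$-periodic and $n$-Lipschitz, so it suffices to control $O(n/\eta)$ values of $t$. A union bound succeeds with $R=O(1+\eta^{-2}\Lambda^2\log(2n/\eta))$. ∎

**Lemma 6.** *Fix $0<\eta<1$. For small $\gamma$, there is a single-qubit circuit with at most $(\tau(\varepsilon)+3\eta)/(2\gamma)$ uploads $Z(t)$, grouped in $O(\gamma^{-4/5})$ runs, that distinguishes $t\in[\gamma,1]$ from $t\in[-1,-\gamma]$ with error at most $\varepsilon+5\eta$.*

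*Proof.* We first build a circuit that accepts only in a narrow window, so that Lemma 5 is effective. We then correct it to the right of the window. Acceptance means the outcome $|1\rangle$.

*The window.* Choose $p$ satisfying Eq. (2), of type $\sigma\le\tau(\varepsilon)+\eta$, and put $\kappa=\gamma^{1/4}$. Fix two smooth functions on $\mathbb R$:

- $\chi$ takes values in $[0,1]$, equals one on $[-1,1]$, and vanishes outside $[-2,2]$.
- $\vartheta$ takes values in $[0,\pi/2]$, vanishes on $(-\infty,4]$, and equals $\pi/2$ on $[5,\infty)$.

Let $\zeta=(1-\chi)\cos^2\vartheta$ on $(0,\infty)$, and $\zeta=0$ elsewhere. Define
$$q_0(t)=\chi(t/\kappa)\,p(t/\gamma)+\zeta(t/\kappa).$$
This function is smooth, takes values in $[0,1]$, and is supported in $[-2\kappa,5\kappa]$. It is at most $\varepsilon$ for $t\le-\gamma$, and at least $1-\varepsilon$ on $[\gamma,4\kappa]$.

For $|\xi|\ge(\sigma+\eta)/\gamma$, its Fourier transform is $O((\kappa|\xi|)^{-A})$ for every $A$. This is clear for the second summand. For the first, put $B=\kappa(|\xi|-\sigma/\gamma)/2$, which is at least a constant multiple of $\kappa|\xi|$. Split $\chi$ into a Schwartz function with Fourier support in $[-B,B]$ and a remainder of $L^1$ norm $O(B^{-A})$. The first part contributes nothing at frequency $\xi$, by Appendix A, and the remainder gives the stated bound.

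Extend $q_0$ periodically from $[-\pi/2,\pi/2]$, and let $q_1$ be its Fourier truncation of degree $n=\lceil(\sigma+\eta)/(2\gamma)\rceil$. Then $\|q_1-q_0\|_{C^2}$ decays faster than any power of $\gamma$. The polynomial
$$q=\kappa+(1-2\kappa)q_1$$
satisfies $\kappa/2\le q\le1-\kappa/2$ and $q=q_0+O(\kappa)$.

By Fejér–Riesz, $1-q=|a|^2$ and $q=|b|^2$, where $a$ and $b$ have no zeros in the closed disc. Let $W$ be the corresponding circuit from Theorem 4. The mean value property of $\log|a|$ gives
$$\mu=-\log|a(0)|=-\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\log(1-q)\,dt=O(\kappa\log(1/\kappa)).$$
By Lemma 5, $W$ is within $\eta$ of a circuit with $n$ uploads in $O(\gamma^{-3/4}\log^2(1/\gamma))$ runs.

*The correction.* Up to a global phase,
$$W(t)|0\rangle=\sqrt{1-q}\,|0\rangle+e^{i\varphi}\sqrt q\,|1\rangle,\qquad\varphi=\operatorname{Im}\log(b/a).$$
The function $\varphi$ is a harmonic conjugate of $h=\frac12\log(q/(1-q))$, so
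$$\varphi'(t)=\frac1\pi\int_0^{\pi/2}\frac{2h(t)-h(t+u)-h(t-u)}{\sin^2u}\,du .$$
We have $h=O(\log(1/\kappa))$ everywhere. On $[2\kappa,3/2]$ we have $q_0(t)=\zeta(t/\kappa)$, and hence $h''=O(\kappa^{-4})$. Splitting the integral at $u=\kappa$ gives $\varphi'=O(\kappa^{-3})$ on $[4\kappa,1]$.

For $t\in[-1,1]$, put $\tilde\varphi(t)=\varphi(\max(t,4\kappa))$ and
$$F(t)=Z(-\tilde\varphi(t)/2)\;e^{-i\vartheta(t/\kappa)\sigma_y}\;Z(\tilde\varphi(t)/2).$$
For $t\le4\kappa$ we have $F=I$, so $FW$ accepts with probability $q$. For $t\ge4\kappa$ we have $q=\cos^2\vartheta(t/\kappa)+O(\kappa)$. There $F$ maps $W|0\rangle$ to within $O(\sqrt\kappa)$ of $|1\rangle$, up to a phase. Thus $FW$ has error $\varepsilon+o(1)$ on both intervals.

The three angles in $F$ extend to $\pi$-periodic functions with Lipschitz constant $O(\kappa^{-3})$. By case 3 of Lemma 1, $F$ is within $\eta$ of a circuit with $O(\gamma^{-3/4})$ uploads. The two approximations together change the acceptance probability by at most $4\eta$. Adding the uploads and the runs proves the lemma. ∎

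To finish, recall that $d$ is smooth near $\partial\Omega$. Let $g=\psi\circ d$, where $\psi$ is smooth and odd, satisfies $0\le\psi'\le1$, is the identity near zero, and is locally constant outside a sufficiently short interval. Then $g$ is smooth, $|g|\le1$ and $\|\nabla g\|_2\le1$. Consequently $\lambda_k\le1$ and $\lambda\le\sqrt m$. For small $\gamma$, the inequality $\pm d\ge\gamma$ implies $\pm g\ge\gamma$.

Fix $\eta<1/20$ and put $t=g(\mathbf x)$ in Lemma 6. Implement each run $Z(wg)$ to error $\gamma$ by Theorem 1(a), or by Theorem 2. The errors add up to $O(\gamma^{1/5})$. The additive terms in Eq. (1) add up to $O(\gamma^{-4/5-2\eta})=o(1/\gamma)$. The total numbers of uploads in the two models are therefore at most
$$m(1+\eta)\,\frac{\tau(\varepsilon)+3\eta}{2\gamma}+o(1/\gamma)\qquad\text{and}\qquad(\sqrt m+\eta)\,\frac{\tau(\varepsilon)+3\eta}{2\gamma}+o(1/\gamma),$$
and the classification error is at most $\varepsilon+5\eta+o(1)$. Letting $\eta$ tend to zero sufficiently slowly with $\gamma$ completes the proof. ∎
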